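\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\logit}{logit}
\def\t{\top}
\allowdisplaybreaks

\begin{document}

\title{The range of target logistic regression coefficients\\ under sub-population shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a covariate is never recorded in a target population, its regression coefficient can be recovered from a source population under sub-population shift: the covariate has the same distribution in both populations given the outcome and the adjustment variables. We ask which values the target coefficient can take once the source is fixed. For a binary outcome and a scalar covariate, under regularity conditions, we characterize the sources for which the working logistic coefficient is positive in every target. Suppose that the source has a constant conditional log odds ratio $b>0$ and that the support of the adjustment variables contains a segment. Then every value above $b/2$ occurs in some target. No other value occurs if the normalized geometric mean of the case and control densities has a mean that is linear in the adjustment variables. This condition is necessary on convex supports of dimension at least two. For covariates of any dimension that follow a Gaussian linear model given the observed variables, the target coefficient is $cb$ with $c>1/2$. If the target odds are also within a factor $\Gamma$ of a logistic model, then $(1+\Gamma^{-1})/2\le c\le(1+\Gamma)/2$, and both constants are optimal over this class of sources. Under the linearity condition, source data alone yield an asymptotic lower confidence bound that holds for all targets simultaneously.
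\end{abstract}

\section{Introduction}

An association between an exposure and a disease is often needed for a population in which the exposure was never measured. A second population with complete records can then supply the missing information. Let $Y$ be the outcome, $X$ the missing covariate and $Z$ the adjustment variables. The \emph{sub-population shift assumption} of \citet{zw} states that the two populations share the distribution of $X$ given $(Y,Z)$. Under this assumption, \citet{zd} construct a doubly robust, locally efficient estimator of the target coefficients in a working generalized linear model. Their examples are logistic regressions, and they point to differences between the source and target coefficients of $X$ as a reason for using the method.

We ask how large a difference the assumption permits. The shift leaves the conditional odds ratio between $X$ and $Y$ unchanged \citep{pp,chen}, so the coefficient of $X$ cannot move if the logistic model holds in both populations. However, the shift can add a nonlinear function of $Z$ to the log odds, and a misspecified fit depends on how the population is weighted \citep{sw,buja}. One might therefore expect any coefficient to be possible. This is true for one of the two covariate distributions simulated by \citet{zd}. For the other, we show that the coefficient can grow without limit but always exceeds half of the log odds ratio.

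The closest work that we know of is that of \citet{gr}. They measure the smallest shift in a chosen set of variables that moves a parameter to a given value. For a single coefficient of a generalized linear model, this leads to a nonconvex optimization problem, which they treat numerically. \citet{or} determine the sign of the logistic slope when there are no adjustment variables, and \citet{owen} finds its limit under extreme class imbalance. \citet{gail} and \citet{nj} study the attenuation caused by omitting covariates that are independent of the exposure. Proportionality of misspecified coefficients under Gaussian designs goes back to \citet{brill} and \citet{ld}. These results do not give the set of attainable coefficients in explicit form.

We make the following contributions for binary outcomes, under the regularity conditions of Section~\ref{sec:setup}.
\begin{itemize}
\item For scalar $X$, we give inner and outer bounds on this set without a parametric model for the source, and an exact criterion for the sign to be preserved. The bounds coincide if one continuous adjustment variable, with a range that does not depend on the others, affects $X$ only through a linear shift. Apart from one degenerate case, the set is then an open half-line or the whole line.
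\item For a constant log odds ratio $b>0$, we identify a linearity condition under which every target coefficient exceeds $b/2$. The condition is necessary when $Z$ has convex support of dimension at least two. Under this condition, the lower bound can be estimated at the root-$n$ rate without target data.
\item Under the Gaussian working model of \citet{zd}, we bound the relative change in the coefficient by $(1+\Gamma^{\pm1})/2$, where $\Gamma$ measures the departure of the target from a logistic model. The constants are optimal and free of the dimensions. For scalar $X$, we extend the bound to departures from the Gaussian model. We also show that the probit equation behaves in the opposite way under the scalar Gaussian model: its coefficient can approach zero but is bounded above.
\end{itemize}

\section{Methodology}

\subsection{Problem Statement and Assumptions}\label{sec:setup}

Let $Y\in\{0,1\}$, $X\in\R^p$ and $Z\in\R^q$ with $Z_1=1$, and put $W=(X^\t,Z^\t)^\t$. Linear functions of $Z$ thus include the constants. Fix the source distribution $P_1$. Write $\cZ$ for the support of $Z$ and $F_{y,z}$ for the distribution of $X$ given $(Y,Z)=(y,z)$. We assume the following throughout.
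\begin{enumerate}
\item[(A1)] $\E_1\|W\|<\infty$, the set $\cZ$ spans $\R^q$, and $0<P_1(Y=1\mid Z)<1$ almost surely.
\item[(A2)] For each $z\in\cZ$, the distributions $F_{0,z}$ and $F_{1,z}$ are mutually absolutely continuous and are not concentrated on an affine hyperplane. They are weakly continuous in $z$, and $\int e^{t\|x\|}dF_{y,z}(x)$ is locally bounded in $z$ for every $t$.
\end{enumerate}
Discrete and continuous covariates are both allowed. A \emph{target} is any probability distribution
\begin{equation}\label{eq:shift}
dP_0=w(y,z)\,dP_1
\end{equation}
with a positive and bounded density ratio $w$. This is the sub-population shift assumption. As in \citet{zd}, the target parameter $\beta_0=(\beta_{x,0}^\t,\beta_{z,0}^\t)^\t$ solves
\begin{equation}\label{eq:score}
\E_0[W\{Y-g(W^\t\beta)\}]=0.
\end{equation}
We take $g(u)=e^u/(1+e^u)$ unless the probit choice $g=\Phi$ is specified.

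For either choice, Eq~\eqref{eq:score} has exactly one solution. It is the first-order condition for the expectation of $\int_{-\infty}^{W^\t\beta}g(u)du-YW^\t\beta$, which is strictly convex in $\beta$. This expectation is coercive, because it is at least $\E_0\{(1-Y)(W^\t\beta)_++Y(W^\t\beta)_-\}$ and $0<P_0(Y=1\mid W)<1$.

Our object of study is the range
\[
\cB=\{\beta_{x,0}:P_0\text{ is a target}\}.
\]
It describes what the source and the identifying assumption imply about the coefficient before any target data are seen.

\subsection{A Preliminary Criterion}

Let $p=1$. For $t,s\in\R$, define the mean of $X$ weighted by the absolute residual,
\[
m_y(z;t,s)=\frac{\int x\,|y-g(tx+s)|\,dF_{y,z}(x)}{\int |y-g(tx+s)|\,dF_{y,z}(x)}.
\]
A parameter value is impossible exactly when a linear function separates these means for cases and controls.

\begin{lemma}\label{lem:dual}
Let $p=1$, and let $g$ be logistic or probit. No target has $\beta_0=(t,\gamma^\t)^\t$ if and only if there are $a\in\R^q$ and $\varepsilon\in\{-1,1\}$ such that
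\begin{equation}\label{eq:dual}
\varepsilon\, m_0(z;t,\gamma^\t z)\le a^\t z\le \varepsilon\, m_1(z;t,\gamma^\t z)\qquad\text{for all }z\in\cZ,
\end{equation}
with at least one strict inequality at some $z$.
\end{lemma}

Lemma~\ref{lem:dual} is a theorem of the alternative, and is a qualitative counterpart of the duality used by \citet{gr}. To describe $\cB$, we must eliminate the coefficient $\gamma$, which enters Eq~\eqref{eq:dual} nonlinearly. All proofs are in the Appendix.

\subsection{The Range of the Target Coefficient}

Define the exponentially tilted means and the ordinary means
\[
\kappa_y(z;t)=\frac{\int xe^{tx}dF_{y,z}(x)}{\int e^{tx}dF_{y,z}(x)},\qquad \mu_y(z)=\kappa_y(z;0).
\]
They are the limits of $m_y$ in strata with extreme fitted risk, as in \citet{owen}. For a nonempty set $S\subset\cZ$, let
\begin{align*}
L(S)&=\sup\{t\ge0:\ \text{for some }a,\ \ \kappa_0(z;t)\le a^\t z\le\kappa_1(z;-t)\ \text{ on }S\},\\
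U(S)&=\inf\{t\le0:\ \text{for some }a,\ \ \kappa_1(z;-t)\le a^\t z\le\kappa_0(z;t)\ \text{ on }S\},
\end{align*}
where $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$.

We call $S$ a \emph{slice} if some linear function $\ell^\t z$ vanishes on $S$, and each point of $S$ is the midpoint of a segment in $\cZ$ on which $\ell^\t z$ is not constant. Segments always have positive length. We call $Z_q$ a \emph{free covariate} if $\cZ=\cZ'\times I$ for an interval $I$ of positive length and, for some constant $\nu$, the distribution of $X-\nu Z_q$ given $(Y,Z)$ does not depend on $Z_q$.

\begin{theorem}[Range]\label{thm:range}
Let $p=1$, and suppose that $\mu_0$ and $\mu_1$ are not both equal to the same linear function.
\begin{enumerate}
\item[(i)] $\cB\subset(L(\cZ),U(\cZ))$, and $(L(S),U(S))\subset\cB$ for every slice $S$.
\item[(ii)] Every target has $\beta_{x,0}>0$ if and only if $\mu_0(z)\le a^\t z\le\mu_1(z)$ on $\cZ$ for some $a$.
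\item[(iii)] If there is a free covariate, then $\cB=(L(\cZ),U(\cZ))$. This set is either $\R$ or an open half-line that excludes zero.
\end{enumerate}
\end{theorem}

When $q=1$, part (ii) is the population form of the sign rule of \citet{or}. Part (iii) shows that, with a free covariate, a source that allows a zero coefficient allows every coefficient.

For example, let $X\mid Y,Z\sim\cN(\delta Y+m(Z),\sigma^2)$ with $\delta>0$, and suppose there is a free covariate. Put $b=\delta/\sigma^2$ and $D=\inf_a\sup_{z\in\cZ}|m(z)-a^\t z|$. Since $\kappa_y(z;t)=\delta y+m(z)+\sigma^2t$, we obtain
\begin{equation}\label{eq:example}
\cB=\begin{cases}(b/2-D/\sigma^2,\ \infty),&D\le\delta/2,\\ \R,&D>\delta/2.\end{cases}
\end{equation}

\section{Practical Estimation}\label{sec:est}

The lower endpoint is easy to estimate when $p=1$ and there are $\theta>0$ and $a\in\R^q$ such that
\begin{equation}\label{eq:touch}
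\kappa_0(z;\theta)=a^\t z=\kappa_1(z;-\theta)\qquad\text{for all }z\in\cZ.
\end{equation}
Tilted means increase strictly with the tilt, so Eq~\eqref{eq:touch} gives $L(S)=\theta$ and $U(S)=\infty$ for every nonempty $S\subset\cZ$.

The condition holds whenever $X$ is a linear function of $Z$ plus an error that is independent of $Z$ given $Y$ and has a larger mean among cases. In that situation $\kappa_1(z;-t)-\kappa_0(z;t)$ does not depend on $z$, is positive at $t=0$, and is negative for large $t$. The two error distributions need not be Gaussian or have the same shape.

Given $n$ independent source observations, put $\widetilde Y_i=2Y_i-1$ and compute
\begin{equation}\label{eq:exp}
\widehat\vartheta=\arg\min_{\vartheta\in\R^{1+q}}\frac1n\sum_{i=1}^n\exp(-\widetilde Y_iW_i^\t\vartheta).
\end{equation}
Let $\widehat\theta$ be the first coordinate of $\widehat\vartheta$. Its sandwich standard error is defined by
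\[
\widehat{\rm se}^{\,2}=\frac1n\big(\widehat J_1^{-1}\widehat J_2\widehat J_1^{-1}\big)_{11},\qquad
\widehat J_k=\frac1n\sum_{i=1}^nW_iW_i^\t\exp(-k\widetilde Y_iW_i^\t\widehat\vartheta).
\]
Eq~\eqref{eq:exp} uses the exponential loss of boosting \citep{fht}. The unbiasedness of its score is a symmetric version of an observation of \citet{tan}, who models the mean of $X$ among controls or among cases. The new point is that its limit is the lower bound $L(\cZ)$.

\section{Theoretical Properties}

We first consider sources with a constant conditional log odds ratio,
\begin{equation}\label{eq:or}
dF_{1,z}(x)\propto e^{bx}\,dF_{0,z}(x)\qquad\text{for all }z\in\cZ.
\end{equation}
This corresponds to $\logit P_1(Y=1\mid W)=bX+f(Z)$ with an unspecified function $f$. Let $R_z$ be the probability distribution proportional to $(dF_{0,z}\,dF_{1,z})^{1/2}$. Its mean is $h(z)=\kappa_0(z;b/2)$.

\begin{theorem}[One-half bound]\label{thm:half}
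Let $p=1$, and suppose that Eq~\eqref{eq:or} holds with $b>0$.
\begin{enumerate}
\item[(i)] If $h$ is linear, then Eq~\eqref{eq:touch} holds with $\theta=b/2$, and every target has $\beta_{x,0}>b/2$.
\item[(ii)] If $\cZ$ contains a segment, then $(b/2,\infty)\subset\cB$.
\item[(iii)] If $\cZ$ is convex and $q\ge3$, then $\cB=(b/2,\infty)$ if and only if $h$ is linear. When $h$ is not linear, $\inf\cB<b/2$.
\end{enumerate}
\end{theorem}

The lower bound does not depend on the size of the density ratio. We next quantify the effect of moderate shifts. For $\Gamma\ge1$, let $\cT_\Gamma$ be the set of targets such that, for some $\beta^*$,
\begin{equation}\label{eq:Gamma}
|\logit P_0(Y=1\mid W)-W^\t\beta^*|\le\log\Gamma\qquad\text{almost surely}.
\end{equation}
The vector $\beta^*$ need not equal $\beta_0$. If the source follows a logistic model, Eq~\eqref{eq:Gamma} holds whenever $w(1,z)/w(0,z)$ is within a factor $\Gamma$ of a log-linear function. In particular, it then holds when $\sup w/\inf w\le\Gamma$.

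For any $p$, the Gaussian working model of \citet{zd} is
\begin{equation}\label{eq:gauss}
X\mid Y,Z\sim\cN_p(\delta Y+CZ,\Sigma).
\end{equation}
Its log odds ratio is $b=\Sigma^{-1}\delta$. Write $\tau=(\delta^\t\Sigma^{-1}\delta)^{1/2}$ and $g_0=g(W^\t\beta_0)$.

\begin{theorem}[Gaussian covariates]\label{thm:gauss}
Suppose that Eq~\eqref{eq:gauss} holds with $\delta\ne0$.
\begin{enumerate}
\item[(i)] Every target has $\beta_{x,0}=cb$, where
\[
c=\frac{1+\phi}{2},\qquad \phi=\frac{\E_0\{(Y-g_0)^2\}}{\E_0\{g_0(1-g_0)\}}>0.
\]
\item[(ii)] Every target in $\cT_\Gamma$ has
\begin{equation}\label{eq:bound}
\frac{1+\Gamma^{-1}}2\le c\le\frac{1+\Gamma}2.
\end{equation}
\item[(iii)] If $\cZ$ contains a segment, then every $c$ satisfying
\begin{equation}\label{eq:inner}
\Gamma^{-1}<(2c-1)\exp\{\tau^2c(c-1)/2\}<\Gamma
\end{equation}
is attained by a target in $\cT_\Gamma$. In particular, $\cB=\{cb:c>1/2\}$.
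\end{enumerate}
\end{theorem}

The target thus affects the whole vector $\beta_{x,0}$ through one number. This number, $\phi$, compares the two quantities in the goodness-of-fit test of \citet{copas}.

Every interior point of the interval in Eq~\eqref{eq:bound} satisfies Eq~\eqref{eq:inner} when $\tau$ is small. Hence neither constant can be improved uniformly over Gaussian sources. The bounds are also close for moderate effects. For $\tau=0.5$ and $\Gamma=2$, part (ii) gives $c\in[0.75,1.5]$, and part (iii) attains all of $[0.76,1.42]$.

The next theorem allows nonlinear means, unequal variances and non-Gaussian shapes. When $R_z$ has a positive continuous density $r_z$ on $\R$, its Stein kernel is
\[
\varsigma(x,z)=\frac1{r_z(x)}\int_x^\infty\{u-h(z)\}r_z(u)\,du.
\]
For a Gaussian density, the Stein kernel equals the variance.

\begin{theorem}[Departures from the Gaussian model]\label{thm:robust}
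Let $p=1$, and suppose that Eq~\eqref{eq:or} holds with $b>0$. Suppose that each $R_z$ has such a density, with $0<\sigma^2\le\varsigma\le\Lambda\sigma^2$, and that $|h(z)-a^\t z|\le D$ on $\cZ$ for some $a$. Put $\theta_D=b/2-D/\sigma^2$ and $\Gamma'=1+\Lambda(\Gamma-1)$. Every target in $\cT_\Gamma$ satisfies
\[
\beta_{x,0}\le\theta_D+(b-\theta_D)\Gamma'.
\]
It also satisfies $\beta_{x,0}\ge\theta_D+(b-\theta_D)/\Gamma'$, provided that this lower bound is nonnegative.
\end{theorem}

The positive lower bound in Theorem~\ref{thm:half} comes from the exponential tails of the logistic function. For the probit version of Eq~\eqref{eq:score}, the restriction is at the other end of the range.

\begin{theorem}[Probit link]\label{thm:probit}
Let $g=\Phi$, $p=1$ and $q\ge2$. Suppose that Eq~\eqref{eq:gauss} holds with $\delta>0$ and $\Sigma=\sigma^2$. Let $H=\Phi'/(1-\Phi)$, and let $\varrho_*\in(0,1)$ be the unique solution of $\varrho H(\varrho\tau/2)=\tau/2$. Then
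\[
\cB=\Big(0,\ \frac{\varrho_*}{\sigma(1-\varrho_*^2)^{1/2}}\Big].
\]
\end{theorem}

Finally, we return to the logistic link and the estimator of Section~\ref{sec:est}.

\begin{theorem}[Simultaneous inference]\label{thm:ci}
Let $p=1$. Suppose that Eq~\eqref{eq:touch} holds and that $\E_1e^{u\|W\|}<\infty$ for every $u$. Then $\widehat\theta$ is root-$n$ consistent for $\theta$, and $(\widehat\theta-\theta)/\widehat{\rm se}$ converges in distribution to $\cN(0,1)$. For $\alpha\in(0,1)$,
\[
\liminf_{n\to\infty}P\big\{\beta_{x,0}>\widehat\theta-\Phi^{-1}(1-\alpha)\,\widehat{\rm se}\ \text{ for every target}\big\}\ge1-\alpha.
\]
If $\cZ$ contains a segment, the probability converges to $1-\alpha$.
\end{theorem}

This bound uses no target observations and no model for the density ratio. Because it is simultaneous, the target may be chosen after the source data are examined.

\section{Application to Published Simulations and UK Biobank Results}

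\subsection{Simulation Designs}

\citet{zd} generate the missing covariate by
\[
X=1+0.4Y-0.6Z_2+0.2Z_3+\epsilon,\qquad \epsilon\sim\cN(0,0.5^2),
\]
where $(Z_2,Z_3)$ has support $\R^2$. Here $b=1.6$, so Theorem~\ref{thm:half} gives $\cB=(0.8,\infty)$. They report target coefficients of $1.603$ and $1.602$.

Their second mechanism adds $Z_2^2$ to $X$. The conditional log odds ratio is still $1.6$, and $Z_3$ is a free covariate. However, $D=\infty$ in Eq~\eqref{eq:example}, so $\cB=\R$. Their reported target coefficient is $0.281$, a value that no target could produce under the first mechanism.

\subsection{UK Biobank Results}

In their two validation studies, the complete-data coefficients of the polygenic score are $0.538$ and $0.544$ in the sources, against $0.486$ and $0.487$ in the targets. Suppose that these are population values, and that each source satisfies both the logistic model and Eq~\eqref{eq:gauss}. By Theorem~\ref{thm:gauss}, sub-population shift explains the differences only if $\phi$ is about $0.81$ and $0.79$, respectively. This requires $\Gamma>1.23$ in both studies. A real difference of this size would therefore imply either lack of fit in the target or a failure of the identifying assumption. The observed differences are less than $1.5$ of the standard errors reported for the transfer estimators, so they establish neither conclusion.

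\section{Discussion}

Sub-population shift places almost no restriction on the distribution of $(Y,Z)$, yet it can place a strong restriction on the coefficient of $X$. For a scalar covariate, linear separation of the case and control means decides whether the sign is preserved. Linear separation of the tilted means gives a lower bound on the magnitude. Under the Gaussian working model, the source fixes the direction of the coefficient vector, and the target supplies a scalar factor greater than one half.

All of these conclusions depend on Eq~\eqref{eq:shift}, and they concern binary outcomes. Two gaps remain. Without a free covariate or Eq~\eqref{eq:touch}, we have not shown that the bounds in Theorem~\ref{thm:range} coincide. For fixed $\tau$ and $1<\Gamma<\infty$, Theorem~\ref{thm:gauss} places the attainable set between two intervals but does not identify its endpoints.

\appendix
\section{Proofs}

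\subsection{Proof of Lemma~\ref{lem:dual}}

Let $\psi(y,z)=\E[W\{Y-g(tX+\gamma^\t Z)\}\mid Y=y,Z=z]$. This vector is a positive multiple of
\[
(2y-1)\big(m_y(z;t,\gamma^\t z),\,z^\t\big)^\t.
\]
It is continuous in $z$ by (A2). By (A1), the support of $(Y,Z)$ is $\{0,1\}\times\cZ$.

The condition in the lemma is equivalent to the existence of $v=(v_x,-a^\t)^\t$ such that $v^\t\psi\ge0$ on this support, with strict inequality somewhere. Indeed, $v_x=0$ would force $a^\t z=0$ on $\cZ$ and leave no strict inequality, so we may rescale to $v_x=\pm1$.

If such a $v$ exists, then $\E_1(w\,v^\t\psi)>0$ for every positive bounded $w$, and no target solves Eq~\eqref{eq:score} at $(t,\gamma)$. Conversely, suppose that no target does so. The convex cone
\[
\{\E_1(w\psi):w\text{ positive and bounded}\}
\]
then excludes zero. Separating it from zero within its linear span gives a $v$ such that $\E_1(w\,v^\t\psi)\ge0$ for all such $w$, with strict inequality for at least one. Take $w=1\{v^\t\psi<0\}+\eta$ and let $\eta\downarrow0$. This gives $v^\t\psi\ge0$ almost surely, and hence on the support by continuity. Moreover, $v^\t\psi$ is not identically zero. \qed

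\subsection{Proof of Theorem~\ref{thm:range}}\label{app:range}

\paragraph{Preliminary facts.} Reweighting a nondegenerate distribution by a positive, strictly increasing function strictly increases its mean. For $t>0$, the function $g(tx+s)$ increases strictly in $x$, while $e^{-tx}g(tx+s)=e^s\{1-g(tx+s)\}$ decreases strictly. The same argument applies to $1-g$. Hence
\begin{equation}\label{eq:order}
\mu_0(z)<m_0(z;t,s)<\kappa_0(z;t),\qquad \kappa_1(z;-t)<m_1(z;t,s)<\mu_1(z)\qquad(t>0).
\end{equation}
All four inequalities reverse for $t<0$ and become equalities for $t=0$. For every $t$, dominated convergence gives
\begin{equation}\label{eq:limits}
(m_0,m_1)(z;t,s)\longrightarrow
\begin{cases}(\mu_0(z),\kappa_1(z;-t)),&s\to\infty,\\ (\kappa_0(z;t),\mu_1(z)),&s\to-\infty.\end{cases}
\end{equation}

If the set defining $L(S)$ is nonempty, it is the compact interval $[0,L(S)]$. It is an interval by monotonicity of the tilted means. It is bounded because, as $t\to\infty$, $\kappa_0(z;t)$ and $\kappa_1(z;-t)$ tend to the upper and lower ends of the common support of $F_{0,z}$ and $F_{1,z}$. To see that it is closed, take the separating vectors $a$ in the span of $S$. They satisfy $\mu_0(z)\le a^\t z\le\mu_1(z)$ on $S$, so they are bounded and have a convergent subsequence.

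Replacing $X$ by $-X$ replaces $(L,U)$ by $(-U,-L)$ and $\cB$ by $-\cB$.

\paragraph{Outer bound in (i).} Suppose that $L=L(\cZ)\ge0$, and let $a$ separate the tilted means at $L$. For $0<t\le L$ and every $s$, Eq~\eqref{eq:order} gives
\[
m_0(z;t,s)<\kappa_0(z;L)\le a^\t z\le\kappa_1(z;-L)<m_1(z;t,s).
\]
For $t<0$, we have $m_0<\mu_0\le a^\t z\le\mu_1<m_1$. For $t=0$, we have $m_0=\mu_0\le a^\t z\le\mu_1=m_1$, with strict inequality somewhere by assumption. Lemma~\ref{lem:dual} therefore excludes every $t\le L$, whatever the value of $\gamma$. The argument for $U(\cZ)$ is symmetric.

\paragraph{Inner bound in (i).} Let $S$ be a slice with linear function $\ell^\t z$, and let $t\notin\cB$. For each positive integer $k$, Lemma~\ref{lem:dual} with $\gamma=k\ell$ supplies $a_k$ and $\varepsilon_k$ satisfying Eq~\eqref{eq:dual}. By Eq~\eqref{eq:order} and its versions for $t\le0$, the sequence $a_k^\t z$ is bounded for each $z\in\cZ$. Since $\cZ$ spans $\R^q$, we may pass to a subsequence with $a_k\to a$ and $\varepsilon_k=\varepsilon$.

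Fix $z\in S$ and $s\in\R$. Let $v$ be the direction of the segment through $z$, scaled so that $\ell^\t v=1$. For large $k$, the point $z_k=z+sv/k$ belongs to $\cZ$ and satisfies $k\ell^\t z_k=s$. Evaluating Eq~\eqref{eq:dual} at $z_k$ and taking the limit gives
\[
\varepsilon\, m_0(z;t,s)\le a^\t z\le\varepsilon\, m_1(z;t,s)\qquad\text{for all }z\in S,\ s\in\R.
\]
The middle term no longer depends on $s$. If $\varepsilon=1$, Eq~\eqref{eq:limits} yields
\[
\max\{\mu_0(z),\kappa_0(z;t)\}\le a^\t z\le\min\{\mu_1(z),\kappa_1(z;-t)\}\qquad\text{on }S.
\]
Thus $L(S)\ge\max(t,0)\ge t$. If $\varepsilon=-1$, the same argument gives $U(S)\le t$. In either case $t\notin(L(S),U(S))$.

\paragraph{Part (ii).} The stated condition means that $L(\cZ)\ge0$, so it is sufficient by (i). Conversely, suppose that $\cB\subset(0,\infty)$. Lemma~\ref{lem:dual} at $t=0$ gives $L(\cZ)\ge0$ or $U(\cZ)\le0$. The latter contradicts (i), since $\cB$ is nonempty.

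\paragraph{Part (iii).} For an interior point $u_0$ of $I$, the set $S=\cZ'\times\{u_0\}$ is a slice. The tilted means satisfy
\[
\kappa_y((z',u);t)=\kappa_y((z',u_0);t)+\nu(u-u_0).
\]
A separating linear function on $S$ therefore extends to one on $\cZ$. Hence $L(S)=L(\cZ)$ and $U(S)=U(\cZ)$, and (i) gives the equality. If both endpoints were finite, then $\mu_0\le a^\t z\le\mu_1\le\mu_0$ on $\cZ$, which was excluded. \qed

\subsection{Proof of Theorem~\ref{thm:half}}

Eq~\eqref{eq:or} gives $\kappa_1(z;-t)=\kappa_0(z;b-t)$. In particular, $\mu_1>\mu_0$, so Theorem~\ref{thm:range} applies and $U(S)=\infty$ for every nonempty $S$. At any single point, $\kappa_0(z;t)\le\kappa_1(z;-t)$ holds exactly when $t\le b/2$. At $t=b/2$, both sides equal $h(z)$. Since a finite $L(S)$ is attained, it follows that
\[
L(S)\le b/2,\quad\text{with equality if and only if $h$ agrees with a linear function on }S.
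\]
Taking $S=\cZ$ proves (i).

Let $z_0$ be the midpoint of a segment in $\cZ$ with direction $v$. The first coordinates of $z_0$ and $v$ are one and zero, so there is an $\ell$ with $\ell^\t z_0=0$ and $\ell^\t v=1$. Thus $\{z_0\}$ is a slice with $L(\{z_0\})=b/2$, which proves (ii).

For (iii), sufficiency follows from (i) and (ii). Suppose that $h$ is not linear. The convex set $\cZ$ has nonempty interior relative to $\{z:z_1=1\}$. If $h$ were affine on every segment in this interior, it would be affine on the interior, and on $\cZ$ by continuity. Choose a segment $S$ in the interior on which $h$ is not affine. Its span has dimension $2<q$, so some $\ell\ne0$ vanishes on it. The function $\ell^\t z$ is not constant on $\{z:z_1=1\}$, since it would otherwise vanish on a spanning set. Hence $S$ is a slice with $L(S)<b/2$, and $(L(S),\infty)\subset\cB$. \qed

\subsection{An Inequality for Misspecified Logistic Regression}

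For a given target, write $\pi=P_0(Y=1\mid W)$. Let $A$ be the larger and $B$ the smaller of the two positive numbers
\[
u=\pi(1-g_0),\qquad v=g_0(1-\pi).
\]
Direct calculation gives $u-v=\pi-g_0$ and $\log(u/v)=\logit\pi-W^\t\beta_0$. It also gives
\begin{equation}\label{eq:convex}
g_0(1-g_0)=g_0u+(1-g_0)v,\qquad \E_0\{(Y-g_0)^2\mid W\}=(1-g_0)u+g_0v.
\end{equation}
Both quantities in Eq~\eqref{eq:convex} lie in $[B,A]$. Their sum is $A+B=\E_0(|Y-g_0|\mid W)$.

\begin{lemma}\label{lem:AB}
Every target in $\cT_\Gamma$ satisfies $\E_0A\le\Gamma\,\E_0B$. Consequently, $\Gamma^{-1}\le\phi\le\Gamma$.
\end{lemma}

\begin{proof}
By Eq~\eqref{eq:score}, $\pi-g_0$ is orthogonal to $W^\t(\beta^*-\beta_0)$. Therefore
\begin{align*}
\E_0\{(A-B)\log(A/B)\}&=\E_0\{(\pi-g_0)(\logit\pi-W^\t\beta_0)\}\\
&=\E_0\{(\pi-g_0)(\logit\pi-W^\t\beta^*)\}\le\E_0(A-B)\log\Gamma.
\end{align*}
The function $(u-v)\log(u/v)=u\log(u/v)+v\log(v/u)$ is jointly convex. By Jensen's inequality, the left side is at least $\E_0(A-B)\log(\E_0A/\E_0B)$. Dividing by $\E_0(A-B)$ proves the first claim, which is immediate if this quantity is zero. The numerator and denominator of $\phi$ both lie in $[\E_0B,\E_0A]$, which proves the second.
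\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\paragraph{Parts (i) and (ii).} Fix any $\beta$ and write $G=g(W^\t\beta)$. Gaussian integration by parts \citep{stein}, applied conditionally on $(Y,Z)$, gives
\[
\E_0\{(X-CZ)(Y-G)\}=\delta\,\E_0\{Y(1-G)\}-\Sigma\beta_x\,\E_0\{G(1-G)\}.
\]
When $\E_0(Y-G)=0$, we have $2\E_0\{Y(1-G)\}=\E_0|Y-G|$. Hence Eq~\eqref{eq:score} holds if and only if $\beta_x=cb$ for a scalar $c$ and
\begin{equation}\label{eq:reduced}
\E_0\{|Y-G|-2c\,G(1-G)\}=0,\qquad \E_0\{Z(Y-G)\}=0.
\end{equation}
Since $|Y-G|=(Y-G)^2+G(1-G)$, this proves (i). Lemma~\ref{lem:AB} then gives (ii).

\paragraph{Part (iii): candidate parameters.} Fix $c$ satisfying Eq~\eqref{eq:inner}. Then $c>1/2$ and $\Gamma>1$. Put $\lambda=\exp\{\tau^2c(c-1)/2\}$. This number lies between $1$ and $(2c-1)\lambda$, so
\begin{equation}\label{eq:lambda}
\lambda\in(\Gamma^{-1},\Gamma)\qquad\text{and}\qquad(2c-1)\lambda\in(\Gamma^{-1},\Gamma).
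\end{equation}
Let $T=b^\t(X-CZ)-\tau^2/2$. In every target,
\[
T\mid Y,Z\sim\cN\big((Y-\tfrac12)\tau^2,\tau^2\big),\qquad
\logit P_0(Y=1\mid W)=T+\logit P_0(Y=1\mid Z).
\]
Take the midpoint $z_0$ and direction $v$ of a segment in $\cZ$, and choose $\ell$ with $\ell^\t z_0=0$ and $\ell^\t v=1$. For a positive integer $k$, consider the parameter with $W^\t\beta=cT+k\ell^\t Z$, which has $\beta_x=cb$. Let $\mathcal W_k$ be the set of positive bounded weights whose normalized targets satisfy
\[
|\logit P_0(Y=1\mid Z)-k\ell^\t Z|\le\log\Gamma.
\]
These targets belong to $\cT_\Gamma$. The constraint consists of two homogeneous linear inequalities in $w(0,z)$ and $w(1,z)$, so $\mathcal W_k$ is a convex cone. It suffices to show that, for some $k$, a weight in $\mathcal W_k$ satisfies Eq~\eqref{eq:reduced} at this parameter.

\paragraph{Part (iii): one stratum.} For real $s$ and $f$, let $Y$ be Bernoulli with mean $g(s+f)$, let $T\mid Y$ be as above, and put $G=g(cT+s)$. Define
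\[
j(s,f)=\E\{|Y-G|-2c\,G(1-G)\},\qquad r(s,f)=\E(Y-G).
\]
The substitution $(Y,T)\mapsto(1-Y,-T)$ shows that
\begin{equation}\label{eq:sym}
j(-s,-f)=j(s,f),\qquad r(-s,-f)=-r(s,f).
\end{equation}
It also gives $r(0,f)=\{2g(f)-1\}\E\{g(cT)\mid Y=0\}$, which has the sign of $f$.

Note that $\E(e^{cT}\mid Y=0)=\lambda$. As $s\to-\infty$, dominated convergence gives $e^{-s}\E\{Y(1-G)\}\to e^f$, while $e^{-s}\E\{(1-Y)G\}$ and $e^{-s}\E\{G(1-G)\}$ both tend to $\lambda$. Therefore
\begin{equation}\label{eq:rare}
e^{-s}j(s,f)\to e^f-(2c-1)\lambda,\qquad e^{-s}r(s,f)\to e^f-\lambda.
\end{equation}
By Eq~\eqref{eq:lambda}, each limit is positive at $f=\log\Gamma$ and negative at $f=-\log\Gamma$.

\paragraph{Part (iii): separation.} Suppose that, for every $k$, no weight in $\mathcal W_k$ satisfies Eq~\eqref{eq:reduced}. The unnormalized left sides of Eq~\eqref{eq:reduced} then form a convex cone in $\R^{1+q}$ that excludes zero. Some unit vector $(\xi_k,a_k^\t)^\t$ has nonnegative inner product with every element of this cone.

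For a constant $f$ with $|f|\le\log\Gamma$ and a positive bounded function $\rho$, the cone $\mathcal W_k$ contains
\[
w(y,z)=\rho(z)\,P_1(Y=1-y\mid Z=z)\,g\{(2y-1)(k\ell^\t z+f)\}.
\]
Under this weight, the conditional log odds of $Y$ given $Z=z$ are $k\ell^\t z+f$. Let $\rho$ approach an indicator, as in the proof of Lemma~\ref{lem:dual}. By continuity of $j$ and $r$,
\begin{equation}\label{eq:sep}
\xi_k\,j(k\ell^\t z,f)+a_k^\t z\;r(k\ell^\t z,f)\ge0\qquad\text{for all }z\in\cZ,\ |f|\le\log\Gamma.
\end{equation}
Pass to a subsequence along which $(\xi_k,a_k)$ converges to a unit vector $(\xi,a)$.

Evaluating Eq~\eqref{eq:sep} at $z_0+sv/k$ and taking the limit gives $\xi j(s,f)+a^\t z_0\,r(s,f)\ge0$ for every $s$. Add the same inequality at $(-s,-f)$. By Eq~\eqref{eq:sym}, we obtain $\xi j(s,f)\ge0$. By Eq~\eqref{eq:rare}, $j$ takes both signs, so $\xi=0$.

Now fix $z\in\cZ$. If $\ell^\t z<0$, multiply Eq~\eqref{eq:sep} by $e^{-k\ell^\t z}$ and take the limit. This gives $a^\t z\,(e^f-\lambda)\ge0$ for $f=\pm\log\Gamma$, so $a^\t z=0$. The case $\ell^\t z>0$ follows in the same way from Eq~\eqref{eq:sym}. If $\ell^\t z=0$, the limit is $a^\t z\;r(0,f)\ge0$ for both signs of $f$, and again $a^\t z=0$. Since $\cZ$ spans $\R^q$, we have $a=0$. This contradicts the fact that $(\xi,a)$ is a unit vector.

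Finally, every $c>1/2$ satisfies Eq~\eqref{eq:inner} for large $\Gamma$. Together with (i), this gives the formula for $\cB$. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}

For a smooth function $u$ that grows at most exponentially together with its derivative, integration by parts gives
\[
\int\{x-h(z)\}u(x)\,dR_z(x)=\int\varsigma(x,z)u'(x)\,dR_z(x).
\]
The boundary terms vanish because $R_z$ has all exponential moments. Apply this identity to
\[
u(x)=e^{(y-1/2)bx}\{y-g(\beta_{x,0}x+\beta_{z,0}^\t z)\},
\]
and use $dF_{y,z}\propto e^{(y-1/2)bx}dR_z$. Averaging over $(Y,Z)$ yields
\[
\E_0[\{X-h(Z)\}(Y-g_0)]=\tfrac b2(\bar A+\bar B)-\beta_{x,0}V.
\]
Here $\bar A=\E_0(\varsigma A)$, $\bar B=\E_0(\varsigma B)$ and $V=\E_0\{\varsigma g_0(1-g_0)\}$, and Eq~\eqref{eq:convex} gives $\bar B\le V\le\bar A$.

By Eq~\eqref{eq:score}, the left side equals $\E_0[\{a^\t Z-h(Z)\}(\pi-g_0)]$. Its absolute value is at most $D\,\E_0(A-B)\le(D/\sigma^2)(\bar A-\bar B)$. Thus
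\begin{equation}\label{eq:sandwich}
\theta_D\bar A+(b-\theta_D)\bar B\le\beta_{x,0}V\le\theta_D\bar B+(b-\theta_D)\bar A.
\end{equation}
Lemma~\ref{lem:AB} gives
\[
\bar A-\bar B\le\Lambda\sigma^2\E_0(A-B)\le\Lambda\sigma^2(\Gamma-1)\E_0B\le\Lambda(\Gamma-1)\bar B,
\]
so $\bar A\le\Gamma'\bar B$. The right side of Eq~\eqref{eq:sandwich} is therefore at most $\{\theta_D+(b-\theta_D)\Gamma'\}\bar B$. The factor in braces is at least $b>0$, and $\bar B\le V$, which proves the upper bound. The left side is at least $\{\theta_D+(b-\theta_D)/\Gamma'\}\bar A$. When this factor is nonnegative, $\bar A\ge V$ proves the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:probit}}

The normal hazard function $H$ is increasing and convex on $\R$ \citep{samp}, and $H(u)>\max(u,0)$. Hence $\varrho H(\varrho\tau/2)$ increases strictly on $[0,1]$, from zero to a value above $\tau/2$. Thus $\varrho_*$ is well defined.

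Replace $X$ by $(X-CZ-\delta/2)/\sigma$. This multiplies its coefficient by $\sigma$ and gives $X\mid Y,Z\sim\cN((Y-\frac12)\tau,1)$. Write $\varrho=t/(1+t^2)^{1/2}$ and $s'=s/(1+t^2)^{1/2}$. Gaussian integration gives
\[
m_1(z;t,s)=\tfrac\tau2-\varrho H\big(\tfrac{\varrho\tau}2+s'\big),\qquad
m_0(z;t,s)=-\tfrac\tau2+\varrho H\big(\tfrac{\varrho\tau}2-s'\big).
\]
We apply Lemma~\ref{lem:dual} in four cases.

If $\varrho\le0$, then $m_0<0<m_1$ for every $s$, so $t$ is not attained.

If $\varrho>\varrho_*$, convexity gives $m_1<-\varrho H'(\varrho\tau/2)s'<m_0$. When $s=\gamma^\t z$, the middle term is linear in $z$, so $t$ is not attained.

If $\varrho=\varrho_*$, take $\gamma=0$. Then $m_0=m_1$ on $\cZ$, so Eq~\eqref{eq:dual} cannot hold with a strict inequality, and $t$ is attained.

If $0<\varrho<\varrho_*$, then $m_1-m_0$ is positive at $s=0$ and negative for large $s$. Since $q\ge2$, we can choose $\gamma$ so that $\gamma^\t z$ is zero at one point of $\cZ$ and arbitrarily large at another. Eq~\eqref{eq:dual} then fails for both values of $\varepsilon$, so $t$ is attained. \qed

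\subsection{Proof of Theorem~\ref{thm:ci}}

The function $Q(\vartheta)=\E_1\exp(-\widetilde YW^\t\vartheta)$ is finite and strictly convex. It is coercive by the same lower bound as in Section~\ref{sec:setup}. Let $\gamma_*$ minimize $Q(\theta,\gamma)$ over $\gamma$, and put $\vartheta_*=(\theta,\gamma_*^\t)^\t$. Then
\[
\E_1\{Z\widetilde Y\exp(-\widetilde YW^\t\vartheta_*)\}=0.
\]
By Eq~\eqref{eq:touch},
\[
\E_1\{(X-a^\t Z)\widetilde Y\exp(-\widetilde YW^\t\vartheta_*)\mid Y,Z\}=0.
\]
The two identities show that $\nabla Q(\vartheta_*)=0$, so $\vartheta_*$ is the unique minimizer of $Q$.

The sample criterion is convex and converges pointwise to $Q$. Its minimizer therefore exists with probability tending to one and is consistent \citep[Theorem~2.7]{nm}. The moment assumption gives integrable envelopes, near $\vartheta_*$, for the summands of $\widehat J_1$ and $\widehat J_2$. By the uniform law of large numbers, these matrices converge in probability to the positive definite matrices
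\[
J_k=\E_1\{WW^\t\exp(-k\widetilde YW^\t\vartheta_*)\},\qquad k=1,2.
\]
A Taylor expansion of the sample gradient and the central limit theorem show that $\sqrt n(\widehat\vartheta-\vartheta_*)$ converges in distribution to $\cN(0,J_1^{-1}J_2J_1^{-1})$. This proves the first assertion.

By Theorem~\ref{thm:range}, $\cB\subset(\theta,\infty)$. The simultaneous event thus contains the event $\{\theta\ge\widehat\theta-\Phi^{-1}(1-\alpha)\widehat{\rm se}\}$, whose probability tends to $1-\alpha$. If $\cZ$ contains a segment, its midpoint forms a slice. Then $\cB=(\theta,\infty)$, and the two events coincide. \qed

\end{document}
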